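# Failure of Strong Convergence for Linear Bilevel Equilibrium Problems and a Dichotomy for Adaptive Weights in Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we show that two subgradient extragradient algorithms of G. Li for bilevel equilibrium problems need not converge strongly, even on unconstrained linear problems. For every choice of the parameters, we construct compact, strictly monotone linear operators on $\ell^2$ and initial points for which both algorithms converge weakly to the unique solution, while the distance to it never drops by more than an arbitrarily small fraction. The construction also classifies adaptive weights. Consider an iteration that subtracts a nonnegative combination of the residuals of $m\ge2$ linear firmly nonexpansive operators. Suppose that the coefficients are Lipschitz functions of the normalized Gram matrix of the residuals and have sum in $(0,2)$. We prove that the iteration converges strongly for all such operators and initial points if and only if the proportions of the coefficients are constant. Finally, we give examples, including greedy selection.

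## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed, and convex. A bifunction $g$ that vanishes on the diagonal defines an equilibrium problem [1], with solution set
$$EP(g,C)=\{z\in C: g(z,y)\ge0\ \text{ for all } y\in C\}.$$
Given a second bifunction $f$, the bilevel equilibrium problem asks for a point of $\Omega=EP(f,EP(g,C))$. We study the case
$$C=H,\qquad g(x,y)=\langle Gx,y-x\rangle,\qquad f(x,y)=\langle Fx,y-x\rangle, \tag{1}$$
where $F$ and $G$ are bounded, linear, and monotone.

Quoc et al. [2] carried the extragradient method over to equilibrium problems. For variational inequalities, Censor et al. [3] replaced its second projection by a projection onto a half-space. Liu and Kong [4] gave a half-space method for equilibrium problems with one evaluation per step. Anh and An [5] treated the bilevel problem with a strongly monotone $f$. In 2022, Li [6] proposed two algorithms for pseudomonotone $f$ and $g$. In case (1), the first one reads
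$$\begin{cases}u_n=x_n-\beta Gx_n,\qquad t_n=x_n-\beta Gu_n,\\ x_{n+1}=P_{H_n}(x_n-\lambda Fy_n),\\ y_{n+1}=P_{T_n}(x_{n+1}-\lambda Fy_n),\end{cases} \tag{2}$$
where
$$H_n=\{z:\langle x_n-\lambda Fy_{n-1}-y_n,z-y_n\rangle\le0\},\qquad T_n=\{z:\|z-t_n\|\le\|z-x_n\|\}.$$
The second one adapts $\lambda$ and $\beta$. Li states weak convergence theorems and leaves open whether strong convergence can be obtained without further assumptions.

Strong convergence is known to fail for averaged iterations [7], the proximal point method [8], alternating projections [9], and the Douglas–Rachford method [10]; see also [11]. These examples use nonlinear data. Linear data usually behave better. Averaged iterations of one linear nonexpansive operator converge strongly, with constant relaxation [12] or with variable relaxation satisfying the divergent-series condition [13]. Remotest projections onto finitely many subspaces converge strongly by a theorem of Jones [14]; see [15, Remark 1]. Paszkiewicz [16], Kopecká and Müller [17], and Kopecká and Paszkiewicz [18] found products of orthogonal projections that do not converge in norm. There, however, the order of the projections is imposed from outside.

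In this paper, the algorithm produces the harmful switching by itself. Theorem 1 answers Li's question negatively, with compact operators in (1). We then consider, for $m\ge2$ linear firmly nonexpansive operators $A_i$, the iteration
$$x_{n+1}=x_n-\sum_{i=1}^m a_i\big(\widehat\Gamma(x_n)\big)A_ix_n. \tag{3}$$
Here $\widehat\Gamma(x)$ is the Gram matrix of the residuals $A_1x,\dots,A_mx$, divided by its trace. Theorem 2 gives a local condition on the rule $a$ under which a counterexample exists. For Lipschitz rules with nonnegative coefficients whose sum lies in $(0,2)$, Corollary 1 shows that *every* rule with nonconstant proportions fails. To our knowledge, these results are new.

Steering a unit vector along quarter circles through an orthonormal sequence is an idea from [9, 16–18]. Preventing back-action by one-way coupling is familiar from cascaded systems in physics [19]. The additional ingredient here is a component of small norm that dominates the residuals and so dictates the coefficients of the algorithm.

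## 2. Preliminaries

All operators are bounded and linear. An operator $A$ is *monotone* if $\langle Ax,x\rangle\ge0$ for all $x$, and *firmly nonexpansive* if $\|Ax\|^2\le\langle Ax,x\rangle$ for all $x$. In the latter case, $I-A$ is firmly nonexpansive too.

For $A_1,\dots,A_m$, put $\Gamma(x)=(\langle A_ix,A_lx\rangle)_{i,l}$. If $\Gamma(x)\ne0$, then $\widehat\Gamma(x)=\Gamma(x)/\operatorname{tr}\Gamma(x)$ belongs to the set $\mathcal G$ of positive semidefinite $m\times m$ matrices of trace one. If $\Gamma(x_n)=0$, then (3) means $x_{n+1}=x_n$.

**Definition 1.** The operators $A_1,\dots,A_m$ have *property* $(P_\eta)$ if $q(x):=\langle A_ix,x\rangle$ does not depend on $i$ and
$$\max\{\|A_ix\|^2,\|A_i^*x\|^2\}\le\eta\, q(x)\qquad\text{for all }x,i.$$
This implies $\|A_i\|\le\eta$.

**Definition 2.** Let $K\ge1$. A *$K$-orbit* is a finite or infinite sequence of *states* $(x_n;v_{n,1},\dots,v_{n,m})$, $n\ge0$, with $v_{0,i}=x_0$, such that the following hold whenever state $n+1$ is present:

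(i) $x_{n+1}=x_n-\sum_i a_{n,i}A_iv_{n,i}$, where $a_{n,i}\ge0$ and $h_n:=\sum_ia_{n,i}\in[1/K,K]$;

(ii) each $v_{n+1,i}-x_{n+1}$ is a linear combination of the vectors $A_lx_n$ and $A_lv_{n,l}$, $1\le l\le m$, with coefficients in $[-K,K]$.

We write $a_n=(a_{n,i})_i$ and $\tau_n=\tau_0+h_0+\dots+h_{n-1}$, where $\tau_0$ is a given starting time. Statements about several states refer only to those that are present. With $r_n=\sum_l(\|A_lx_n\|+\|A_lv_{n,l}\|)$ and $r_{-1}=0$, we have
$$\|x_{n+1}-x_n\|\le Kr_n,\qquad \|v_{n,i}-x_n\|\le Kr_{n-1}. \tag{4}$$

**Remark 1.** Let $\Pi$ be an orthogonal projection whose kernel is invariant under every $A_i$. Then $\Pi A_i=\Pi A_i\Pi$. Hence $\Pi$ maps a $K$-orbit to a $K$-orbit of the compressions $\Pi A_i\Pi$, with the same coefficients. The compressions inherit $(P_\eta)$.

Put $\eta_0=1/(41m^2K^3)$.

**Lemma 1.** *Assume $(P_\eta)$ with $\eta\le\eta_0$, and $q(x)\ge d\|x\|^2$ with $d\ge0$. Then every vector $w$ of state $n$ of a $K$-orbit satisfies $\|w\|^2\le2e^{-dn/K}\|x_0\|^2$. Moreover, $\sum_n r_n^2<\infty$.*

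*Proof.* Let $s_n^2=\eta q(x_n)$. By (4), $r_n\le2ms_n+m\eta Kr_{n-1}$, so $r_n^2\le8m^2s_n^2+r_{n-1}^2/8$. Since $\langle A_iv_{n,i},x_n\rangle\ge q(x_n)-Kr_{n-1}s_n$, we get
$$\|x_{n+1}\|^2\le\|x_n\|^2-\tfrac2Kq(x_n)+K^2(r_{n-1}^2+s_n^2+r_n^2).$$
Thus $\Phi_n=\|x_n\|^2+4K^2r_{n-1}^2$ satisfies
$$\Phi_{n+1}\le\|x_n\|^2-\tfrac1Kq(x_n)+2K^2r_{n-1}^2 .$$
This gives the summability. As $d\le\eta\le1/2$ on a nonzero space, it also gives $\Phi_{n+1}\le(1-d/K)\Phi_n$. Finally, $\|w\|^2\le2\Phi_n$ by (4). □

**Lemma 2.** *Assume $\|A_i\|\le\omega\le\eta_0$ and $\langle A_ix,x\rangle=\frac\gamma2\|x\|^2$ for all $i$ and $x$. In a $K$-orbit, every vector of the states $n-1,n,n+1$ lies within $O(\omega)\|x_n\|$ of $x_n$, and*
$$\|x_n\|^2=\|x_0\|^2\exp\big(-\gamma(\tau_n-\tau_0)+O(n\omega^2)\big).$$
*The constants depend only on $m$ and $K$.*

*Proof.* Suppose that $Kr_{n-1}\le\|x_n\|$, as is true for $n=0$. Then $r_n\le3m\omega\|x_n\|$ and $\|x_{n+1}-x_n\|\le\|x_n\|/2$, so $Kr_n\le\|x_{n+1}\|$. By induction these bounds always hold, and (4) gives the first claim. It follows that $\|x_{n+1}\|^2=\|x_n\|^2(1-\gamma h_n+O(\omega^2))$. Since $|\gamma|\le2\omega$, taking logarithms gives the second claim. □

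The next lemma is an elementary relative of [12, 13]. It is used only for the positive statements.

**Lemma 3.** *Let $A$ be monotone and $x_{n+1}=x_n-h_nAv_n$ with $h_n\ge0$. Suppose that $Ax_n\to0$ and that $e_n=2\|x_{n+1}-x_n\|^2+\|v_n-x_n\|^2$ is summable. Then $x_n\to P_{\ker A}x_0$ strongly.*

*Proof.* Monotonicity gives $\ker A=\ker A^*$. After subtracting $P_{\ker A}x_0$ from all vectors, we may therefore assume $x_n\in\overline{\operatorname{ran}}\,A$. For $t>0$, the contraction $Y_t=(I+tA)^{-1}$ commutes with $A$. Hence $\langle Y_t(x_{n+1}-x_n),Y_tv_n\rangle\le0$, which yields $\|Y_tx_{n+1}\|^2\le\|Y_tx_n\|^2+e_n$. Since $\|x_n-Y_tx_n\|\le t\|Ax_n\|\to0$, we obtain
$$\limsup_n\|x_n\|^2\le\|Y_tx_N\|^2+\sum_{n\ge N}e_n .$$
The identity $Y_tA=(I-Y_t)/t$ shows that $Y_tx_N\to0$ as $t\to\infty$. Now let $N\to\infty$. □

## 3. Main Results

The assumptions of [6] are as follows: (A1) $f$ and $g$ are pseudomonotone on $H$; (A2) they are weakly sequentially upper semicontinuous in the first variable; (A3) they are convex, lower semicontinuous, and subdifferentiable in the second; (A4) $g$ and $f$ are of Lipschitz type with constants $c_1,c_2$ and $d_1,d_2$, respectively. All four hold in case (1), with $c_1=c_2=\|G\|/2$ and $d_1=d_2=\|F\|/2$. For (A2), note that $f(\cdot,y)$ and $g(\cdot,y)$ are concave and continuous.

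**Algorithm 1** of [6] is the recursion (2). Its stepsize conditions become $\beta\|G\|<1$ and $3\lambda\|F\|<1$.

**Algorithm 2** of [6] starts from $\lambda_0=\lambda$, $\beta_0=\beta$, and $\mu\in(0,1/4)$. It sets
$$\lambda_{n+1}=\min\left\{\lambda_n,\ \frac{\mu(\|y_n-y_{n-1}\|^2+\|x_{n+1}-y_n\|^2)}{\langle F(y_{n-1}-y_n),x_{n+1}-y_n\rangle}\right\}$$
if the denominator is positive, and $\lambda_{n+1}=\lambda_n$ otherwise. It updates $\beta_n$ in the same way, with $(G;x_n,u_n,t_n)$ in place of $(F;y_{n-1},y_n,x_{n+1})$.

**Remark 2.** The quotient above is at least $2\mu/\|F\|$. So the two algorithms generate the same iterates whenever $\lambda\|F\|\le2\mu$ and $\beta\|G\|\le2\mu$.

We now construct operators on a space $W\oplus E$. The component in $W$ will force the proportions $a_n/h_n$ to alternate, on average, between two values. This alternation will move a unit vector of $E$ through infinitely many orthogonal subspaces.

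**Data and conventions.** Fix $m\ge2$, $K\ge1$, matrices $\Gamma^0,\Gamma^1\in\mathcal G$, and distinct probability vectors $\theta^0,\theta^1\in\mathbb R^m$. These vectors are linearly independent, so there is $\xi\in\mathbb R^m$ with $\langle\xi,\theta^0\rangle=0$ and $\langle\xi,\theta^1\rangle=1$. Fix also a nonzero smooth function $\varphi$ with compact support in $(0,1)$.

The construction depends on a sufficiently large integer $J$. Constants in $O(\cdot)$ may depend on the fixed data, but not on $J$, $j$, or $n$. Put
$$R_j=\exp(j^5),\qquad S_j=(1+j^{-2})R_j,\qquad \Lambda_j=\tfrac32\log(R_j/R_{j-1})\asymp j^4 .$$
The symbol $R_j^{o(1)}$ denotes a factor $\exp(O(j^4))$. For example, $R_{j-2}=R_j^{1+o(1)}$.

Let $\tau_0=S_{J-1}$. For $j\ge J$, *stage* $j$ is the union of the long interval $I_{2j}=[S_{j-1},R_j)$ and the short interval $I_{2j+1}=[R_j,S_j)$. We write $I_k=[\zeta_{k-1},\zeta_k)$ and $j(k)=\lfloor k/2\rfloor$, and call $\iota(k)=k\bmod2$ the *type* of $I_k$.

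**The space $W$.** Put
$$\gamma_{2j}=\Lambda_j/R_j,\qquad \gamma_{2j+1}=\gamma_{2j}/10,\qquad \omega_k=R_{j(k)}^{-2/3}.$$
Then $\gamma_{k+1}\le\gamma_k/10$. Let $\psi$ be the continuous function with slope $-\gamma_k$ on $I_k$ and $\psi(\tau_0)=-\frac32\log R_{J-1}$. Let $\psi_k$ be the affine function that agrees with $\psi$ on $I_k$. During stage $j$, the function $\psi$ falls by $\Lambda_j+O(j^2)$. Also, $\gamma_k\zeta_k=O(j(k)^4)$. Hence
$$e^{\psi(\tau)}=R_j^{-3/2+o(1)}\ \text{ in stage }j,\qquad e^{\psi_k(\tau_0)}=R_{j(k)}^{-3/2+o(1)}. \tag{5}$$

Choose skew-symmetric matrices $X_1,\dots,X_m$ on $\mathbb R^{2^m}$ with $X_r^2=-I$ and $X_rX_s=-X_sX_r$ for $r\ne s$. The generators of the real Clifford algebra, acting by left multiplication, are such matrices. The skew-symmetric matrices $L_i^\iota=\sum_r(\sqrt{\Gamma^\iota})_{ir}X_r$ then satisfy
$$\langle L_i^\iota x,L_l^\iota x\rangle=\Gamma^\iota_{il}\|x\|^2 .$$
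Let $W=\bigoplus_{k\ge2J}W_k$ with $W_k=\mathbb R^{2^m}$, and define
$$A_i|_{W_k}=\tfrac12\gamma_kI+\omega_kL_i^{\iota(k)} . \tag{6}$$

**The space $E$.** Let $E=\bigoplus_{j\ge J}E_j$ with $E_j=\mathbb R^{11j^2}$. On $E_j$, define the monotone difference operator $(V_jx)_r=j^2(x_r-x_{r-1})$, with the convention that the coordinate of index $0$ is zero. For $0\le s\le10$, put
$$\varphi_j(s)=N_j^{-1}\big(\varphi(r/j^2-s)\big)_{r=1}^{11j^2},$$
where $N_j\asymp j$ is chosen so that $\|\varphi_j(0)\|=1$. Riemann sums and Taylor's formula give
$$\|\varphi_j(s)\|=1+O(j^{-2}),\qquad \|\varphi_j'(s)\|=O(1),\qquad \|\varphi_j'(s)+V_j\varphi_j(s)\|=O(j^{-2}). \tag{7}$$
The unit vectors $p_j=\varphi_j(0)$ and $\bar p_j=\varphi_j(10)$ are supported on $r<j^2$ and $r>10j^2$, respectively. Put
$$\nu_j=\frac{10}{R_j-S_{j-1}},\qquad \delta_j=\frac1{j^2R_j},\qquad \rho_j=\frac{\pi j^2}{2R_j}.$$
Let $M|_{E_j}=\nu_jV_j+\delta_jI$. Let $Q$ be the skew-adjoint operator with
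$$Q\bar p_j=-\rho_jp_{j+1},\qquad Qp_{j+1}=\rho_j\bar p_j\qquad(j\ge J)$$
that vanishes on the orthogonal complement of these vectors. Define
$$A_i|_E=M+\xi_iQ. \tag{8}$$

**The initial point.** We identify $W\oplus E$ with $\ell^2$. We write $w^k$ and $\widetilde w$ for the components of $w$ in $W_k$ and $E$. Choose $x_0$ with
$$\widetilde x_0=p_J,\qquad \|x_0^k\|^2=\omega_k^{-2}e^{\psi_k(\tau_0)}.$$
By (5), $\|x_0^k\|^2=R_{j(k)}^{-1/6+o(1)}$. Thus $\|x_0\|=1+O(1/J)$. All orbits in Lemmas 4–6 start at this point.

For $j\ge J$, let $\Pi_j$ be the orthogonal projection onto the sum of the spaces $W_k$ with $j(k)\le j$, the spaces $E_l$ with $l<j$, and the span of the first $5j^2$ coordinates of $E_j$. Put $\Pi_j=0$ for $j<J$. Finally, let $\varepsilon_j=j^2/R_{j-2}=R_j^{-1+o(1)}$.

**Lemma 4.** *The operators $A_i$ are compact and have property $(P_\eta)$ with $\eta=R_J^{-1/4}$, and $q(x)>0$ for $x\ne0$. Every infinite $K$-orbit converges weakly to $0$. If $\tau_n$ is in stage $j$, then all vectors $w,w'$ of the states $n-1,n,n+1$ of a $K$-orbit satisfy*
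$$\|\Pi_{j-2}w\|=O(R_j^{-4}),\qquad \|A_i\widetilde w\|=O(\varepsilon_j),\qquad \|A_i(\widetilde w-\widetilde w')\|=O(\varepsilon_j^2). \tag{9}$$

*Proof.* By (6) and (8), the $A_i$ have the same symmetric part. On $W_k$, we have $\|A_i\|\le2\omega_k$ and $q(x)=\frac12\gamma_k\|x\|^2$, with $\omega_k^2/\gamma_k=R_{j(k)}^{-1/3+o(1)}$. For $x=\sum_j x^{(j)}$ with $x^{(j)}\in E_j$, we have
$$\|A_ix\|^2+\|A_i^*x\|^2\le\sum_jR_j^{-2+o(1)}\|x^{(j)}\|^2,\qquad q(x)\ge\sum_j\delta_j\|x^{(j)}\|^2 .$$
This proves the first assertion, since all $W_k$ and $E_j$ are finite-dimensional and the norm bounds tend to zero.

The kernel of $\Pi_j$ is invariant under every $A_i$. Indeed, $V_j$ moves mass only toward larger indices, and each plane $\operatorname{span}\{\bar p_l,p_{l+1}\}$ lies entirely in the kernel or in the range of $\Pi_j$. On the range, $q(x)\ge\delta_j\|x\|^2$. By Remark 1 and Lemma 1, the vectors of state $n$ are uniformly bounded and satisfy
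$$\|\Pi_jw\|=O\big(e^{-\delta_jn/(2K)}\big).$$
The union of the ranges of the $\Pi_j$ is dense, so weak convergence follows.

Let $\tau_n$ be in stage $j$. If $j-2\ge J$, then $n-2\ge R_{j-1}/(4K)$ and $\delta_{j-2}R_{j-1}\ge\exp(j^4)$. So the first estimate in (9) holds for the states $n-2,\dots,n+1$. If $j-2<J$, it is trivial.

On $E\cap\ker\Pi_{j-2}$, both $M$ and $Q$ have norm $O(\varepsilon_j)$. Hence
$$\|A_ix\|\le\|\Pi_{j-2}x\|+O(\varepsilon_j)\|x\|\qquad(x\in E). \tag{10}$$
This gives the second estimate for the same four states. Then (4), applied in $E$, gives $\|\widetilde w-\widetilde w'\|=O(\varepsilon_j)$. A second application of (10) gives the third estimate. □

For $\tau\in I_k$, put
$$\sigma(\tau)=\exp\big(-0.9\,\gamma_{k-1}(\tau-\zeta_{k-1})\big)+\exp\big(-0.9\,\gamma_k(\zeta_k-\tau)\big).$$
This function is small away from the endpoints of $I_k$. The next lemma shows that the residuals follow the prescribed schedule, whatever the coefficients of the orbit are.

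**Lemma 5.** *For a $K$-orbit, let $\tau_n\in I_k$, $j=j(k)$, and $\iota=\iota(k)$. Then $\Gamma(x_n)\neq0$, and*
$$\widehat\Gamma(x_n)=(1-s)\Gamma^\iota+s\Gamma^{1-\iota}+O(R_j^{-1/4}) \tag{11}$$
*for some $s\in[0,1]$ with $s=O(\sigma(\tau_n))$. Moreover, every vector $w$ of the states $n-1,n,n+1$ satisfies*
$$\|A_i(w-x_n)\|=O(R_j^{-1/4})\sqrt{\operatorname{tr}\Gamma(x_n)}. \tag{12}$$

*Proof.* Consider the indices $l\ge\max\{2j-2,2J\}$, and put $\chi_l=\omega_l^2\|x_n^l\|^2$. Since $n=O(R_j)$, we have $n\omega_l^2=O(R_j^{-1/4})$. Lemma 2, applied in $W_l$, yields
$$\chi_l=e^{\psi_l(\tau_n)}\big(1+O(R_j^{-1/4})\big).$$
By (6), the block $W_l$ contributes $\chi_l\big(\Gamma^{\iota(l)}+O(\gamma_l^2/\omega_l^2)\big)$ to $\Gamma(x_n)$, and $\gamma_l^2/\omega_l^2=O(R_j^{-1/4})$.

Let $\chi=\sum_l\chi_l$. By (5), $\chi\ge\chi_k=R_j^{-3/2+o(1)}$. By (9), the earlier blocks and $E$ together contribute $O(\varepsilon_j^2)=O(R_j^{-1/4}\chi)$. Hence $\operatorname{tr}\Gamma(x_n)=\chi(1+O(R_j^{-1/4}))$, and (11) holds with $s\le\sum_{l\ne k}\chi_l/\chi_k$.

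To bound this sum, use
$$\psi_{l+1}(\tau)-\psi_l(\tau)=(\gamma_l-\gamma_{l+1})(\tau-\zeta_l).$$
For $\tau\in I_k$ and $l\ge k+1$, the right side is at most $-0.9\gamma_l|I_l|\le-1$. For $l\le k-1$, it is nonnegative, and at most three such indices occur. So the sum is bounded by a constant times
$$e^{\psi_{k-1}(\tau_n)-\psi_k(\tau_n)}+e^{\psi_{k+1}(\tau_n)-\psi_k(\tau_n)}\le\sigma(\tau_n),$$
where the first term is absent if $k=2J$.

Finally, Lemma 2 gives $\|A_i(w^l-x_n^l)\|=O(\omega_l\sqrt{\chi_l})$, and $\omega_l\le R_j^{-1/4}$. By (9), the remaining components contribute $O(\varepsilon_j^2)=O(R_j^{-1/4}\sqrt\chi)$. This proves (12). □

**Lemma 6.** *Suppose that an infinite $K$-orbit satisfies*
$$\big\|a_n+a_{n+1}-(h_n+h_{n+1})\theta^{\iota(k)}\big\|\le C_0\big(\sigma(\tau_n)+R_{j(k)}^{-1/4}\big) \tag{13}$$
*whenever $\tau_n,\tau_{n+2}\in I_k$. Then $\|x_n\|\ge1-O(1/J)$ for all $n$, where the constant may also depend on $C_0$.*

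*Proof.* Define a continuous path in $E$ by
$$z(\tau)=\begin{cases}\varphi_j(\nu_j(\tau-S_{j-1})),&\tau\in I_{2j},\\ \cos(\rho_j(\tau-R_j))\,\bar p_j+\sin(\rho_j(\tau-R_j))\,p_{j+1},&\tau\in I_{2j+1}.\end{cases}$$
Then $z(\tau_0)=\widetilde x_0$ and $\|z\|=1+O(J^{-2})$. In stage $j$, the path lies in $\ker\Pi_{j-2}$, and $\|z'\|=O(\varepsilon_j)$.

On $I_k$, put $D=z'+Mz+\iota(k)Qz$. On $I_{2j}$, (7) gives $\|D\|=O(j^{-2}/R_j)$. On $I_{2j+1}$, we have $z'+Qz=0$, so (7) gives $\|D\|=\|Mz\|=O(1/R_j)$. Therefore,
$$\int_{\text{stage }j}\|D(\tau)\|\,d\tau=O(j^{-2}). \tag{14}$$

Let $e_n=\|\widetilde x_n-z(\tau_n)\|$. Take an even $n$ with $\tau_n\in I_k$, and write $j=j(k)$, $\iota=\iota(k)$, $\bar a=a_n+a_{n+1}$, and $\bar h=\tau_{n+2}-\tau_n$. On $E$, put
$$\bar A=\sum_i\bar a_iA_i=\bar hM+\langle\bar a,\xi\rangle Q .$$
By $(P_\eta)$, we have $\|\bar Ax\|^2\le\bar h^2\eta q(x)\le2\langle\bar Ax,x\rangle$. Hence $\|I-\bar A\|\le1$. By (9),
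$$\widetilde x_{n+2}=(I-\bar A)\widetilde x_n+O(\varepsilon_j^2).$$
If $\tau_{n+2}\in I_k$, then also
$$z(\tau_{n+2})=z(\tau_n)-\bar h(M+\iota Q)z(\tau_n)+\int_{\tau_n}^{\tau_{n+2}}D\,d\tau+O(\varepsilon_j^2).$$
Since $\langle\bar a,\xi\rangle-\iota\bar h=\langle\bar a-\bar h\theta^\iota,\xi\rangle$, condition (13) gives
$$e_{n+2}\le e_n+\int_{\tau_n}^{\tau_{n+2}}\|D\|\,d\tau+O(\varepsilon_j^2)+O\big(\sigma(\tau_n)+R_j^{-1/4}\big)\|Qz(\tau_n)\|. \tag{15}$$
There are two even $n$ per stage with $\tau_{n+2}\notin I_k$. For these, we use $e_{n+2}\le e_n+O(\varepsilon_j)$.

Stage $j$ contains $O(R_j)$ indices, and $\|Qz\|=O(\varepsilon_j)$ there. By (14), the increments that do not involve $\sigma$ therefore sum to $O(j^{-2})+R_j^{-1/4+o(1)}=O(j^{-2})$.

It remains to sum $\sigma(\tau_n)\|Qz(\tau_n)\|$. The times $\tau_n$ are at least $1/K$ apart. So an exponential in $\sigma$ with rate $0.9\gamma_l$ has sum $O(1/\gamma_l)$.

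- On $I_{2j+1}$, we have $\|Qz\|=\rho_j$. The sum is $O(\rho_j/\gamma_{2j+1})=O(j^{-2})$.
- On $I_{2j}$, we have $\|Qz\|=O(\rho_{j-1})$. The first exponential contributes $O(\rho_{j-1}/\gamma_{2j-1})=O(j^{-2})$.
- On the last nine tenths of $I_{2j}$, we have $z\perp p_j$, so $\|Qz\|=O(\rho_j)$. There the second exponential contributes $O(\rho_j/\gamma_{2j})=O(j^{-2})$.
- On the first tenth of $I_{2j}$, the second exponential is at most $e^{-0.8\Lambda_j}=(R_{j-1}/R_j)^{6/5}$. It contributes
$$O(R_j\rho_{j-1})(R_{j-1}/R_j)^{6/5}=O\big(j^2(R_{j-1}/R_j)^{1/5}\big)=O(j^{-2}).$$

Thus $e_n=O(\sum_{j\ge J}j^{-2})=O(1/J)$ for even $n$. The estimate $\|\widetilde x_{n+1}-\widetilde x_n\|=O(\varepsilon_j)$ takes care of the odd indices. □

**Theorem 1.** *Let $\lambda,\beta>0$, $\mu\in(0,1/4)$, and $\epsilon\in(0,1)$. There are compact linear operators $F,G$ on $\ell^2$ and a point $x_0\ne0$ with the following properties.*

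(i) *Both $\langle Fx,x\rangle$ and $\langle Gx,x\rangle$ are positive for $x\neq0$. Problem (1) satisfies (A1)–(A4) and the stepsize conditions of Algorithm 1, and $\Omega=\{0\}$.*

(ii) *With $y_{-1}=0$ and $y_0=x_0$, Algorithms 1 and 2 never stop and generate the same sequence. It satisfies*
$$x_n\rightharpoonup0,\qquad \|x_n\|\ge(1-\epsilon)\|x_0\|\quad\text{for all }n.$$

(iii) *If either $F$ or $G$ is replaced by $0$, the iterates from the same initial points converge strongly to $0$.*

*Proof.* Use the construction with $m=K=2$ and
$$\Gamma^0=\frac12\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad \Gamma^1=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad \theta^0=(0,1),\qquad\theta^1=(\tfrac15,\tfrac45).$$
Write $A=A_1$ and $B=A_2$, and take $J$ so large that $\eta\le\min\{\eta_0,\mu\}$.

The Catalan series $Y=\sum_{r\ge0}\frac1{r+1}\binom{2r}{r}A^r$ satisfies $\|Y\|\le2$ and $Y=I+AY^2$. Define
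$$F=B/\lambda,\qquad G=AY/\beta .$$
These operators are compact, with $\lambda\|F\|\le\eta$, $\beta\|G\|\le2\eta$, and $\beta G-\beta^2G^2=A$. Since $\beta G=A+AY^2A$, we have
$$\beta\langle Gx,x\rangle\ge q(x)-4\|Ax\|\|A^*x\|\ge(1-4\eta)q(x).$$
This proves (i). By Remark 2, the two algorithms coincide.

In (2), we now have $t_n=x_n-Ax_n$. For $x_n\ne0$, it follows that
$$P_{T_n}w=w-\left[\frac12+\frac{\langle Ax_n,w-x_n\rangle}{\|Ax_n\|^2}\right]_+Ax_n .$$
Put $x_{-1}=x_0$. Since $H_0=H$, the recursion takes the form
$$x_{n+1}=x_n-\alpha_nAx_{n-1}-By_n,\qquad y_{n+1}=x_{n+1}-By_n-b_{n+1}Ax_n,$$
with $\alpha_0=0$ and
$$b_{n+1}=\left[\frac12-\frac{\langle Ax_n,\alpha_nAx_{n-1}+2By_n\rangle}{\|Ax_n\|^2}\right]_+ . \tag{16}$$
If $b_{n+1}=0$, then $H_{n+1}=H$ and $\alpha_{n+1}=0$. Otherwise $H_{n+1}=T_n$, and $\alpha_{n+1}$ is given by (16) with $2By_n$ replaced by $By_n+By_{n+1}$.

We show by induction that the states $(x_n;x_{n-1},y_n)$ form a $2$-orbit with $a_n=(\alpha_n,1)$ and $0\le\alpha_n\le1$. Suppose that this holds up to $n$, with $\tau_n\in I_k$, $j=j(k)$, and $\iota=\iota(k)$. By (11), $\|Ax_n\|^2\ge\frac13\operatorname{tr}\Gamma(x_n)>0$. Also by (11), the number $\kappa_n=\langle Ax_n,Bx_n\rangle/\|Ax_n\|^2$ satisfies
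$$\kappa_n\ge-O(R_j^{-1/4}),\qquad \kappa_n=1-\iota+O\big(\sigma(\tau_n)+R_j^{-1/4}\big). \tag{17}$$
From (12) and (16), we get
$$b_{n+1}=\big[\tfrac12-\alpha_n-2\kappa_n\big]_++O(R_j^{-1/4})\le1 .$$
So state $n+1$ extends the orbit. We may now apply (12) to $y_{n+1}$ as well, which gives
$$\alpha_{n+1}=\big[\tfrac12-\alpha_n-2\kappa_n\big]_++O(R_j^{-1/4})\le\tfrac12+O(R_j^{-1/4})\le1 . \tag{18}$$
This completes the induction.

Next we verify (13). Let $\tau_n,\tau_{n+2}\in I_k$, and put $\Delta=\sigma(\tau_n)+R_j^{-1/4}$. If $n=0$ or $\tau_{n-1}\notin I_k$, then $\sigma(\tau_n)\ge1/2$, and (13) is trivial. Otherwise $\sigma(\tau_{n-1})=O(\sigma(\tau_n))$, and we use (17) and (18) at both $n-1$ and $n$.

For $\iota=0$, they give $\alpha_n,\alpha_{n+1}=O(\Delta)$. For $\iota=1$, they give $\alpha_n\le\frac12+O(\Delta)$ and $\alpha_{n+1}=[\frac12-\alpha_n]_++O(\Delta)$. Hence $a_n+a_{n+1}$ equals $2\theta^0+O(\Delta)$ in the first case and $\frac52\theta^1+O(\Delta)$ in the second. Thus (13) holds with $C_0$ independent of $J$.

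Lemmas 4 and 6 now give the convergence statements in (ii) for large $J$. The stopping test of Algorithm 1 requires $u_n=x_n$, and that of Algorithm 2 requires $x_n=y_{n+1}\in T_n$. Either would force $x_n=0$, so neither test is ever met.

For (iii), Remark 2 still applies. If $G$ is replaced by $0$, then $H_n=T_n=H$. The states $(x_n;x_n,y_n)$ form a $2$-orbit with $a_n=(0,1)$. Lemma 1 gives $\sum r_n^2<\infty$, so Lemma 3 applies to $B$.

If $F$ is replaced by $0$, then $x_{n+1}=P_{T_{n-1}}x_n$ for $n\ge1$, and this step subtracts a nonnegative multiple of $Ax_{n-1}$. Since $0\in T_n$, we have $\sum\|x_{n+1}-x_n\|^2<\infty$. Since $x_{n+2}\in T_n$, we have $\|Ax_n\|\le2\|x_{n+2}-x_n\|\to0$. So Lemma 3 applies to $A$. Both $A$ and $B$ are injective, and the limit is $0$ in each case. □

**Remark 3.** The lower level need not have a unique solution. Add an orthogonal summand $H'$ on which $G=0$, $F$ is small, compact, and positive definite, and the initial points vanish. Then $EP(g,C)=H'$, while $\Omega$ and the iterates are unchanged.

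**Remark 4.** We have not used the convergence theorems of [6]. Their proofs use $f(y_n,x^*)\le0$ for $x^*\in\Omega$, which does not follow from pseudomonotonicity in general, because $y_n$ need not lie in $EP(g,C)$. In our example the inequality does hold, since $f(0,\cdot)=0$. So the failure of strong convergence is unrelated to that issue.

We turn to (3). For a rule $a:\mathcal G\to[0,\infty)^m$, put $h=\sum_ia_i$. Where $h>0$, let $\theta=a/h$ be the vector of proportions.

**Theorem 2.** *Let $m\ge2$ and $\epsilon\in(0,1)$. Suppose that there are $\Gamma^0,\Gamma^1\in\mathcal G$ such that*

(i) *$h$ is bounded above and bounded away from zero on a neighborhood in $\mathcal G$ of the segment $[\Gamma^0,\Gamma^1]$;*

(ii) *$\theta$ is Lipschitz near $\Gamma^0$ and near $\Gamma^1$, and $\theta(\Gamma^0)\ne\theta(\Gamma^1)$.*

*Then there are compact, injective, firmly nonexpansive linear operators $A_1,\dots,A_m$ on $\ell^2$ and a point $x_0\ne0$ for which (3) satisfies $x_n\rightharpoonup0$ and $\|x_n\|\ge(1-\epsilon)\|x_0\|$ for all $n$. The norms $\|A_i\|$ can be made arbitrarily small.*

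*Proof.* Choose $K$ such that $1/K\le h\le K$ on the neighborhood in (i). Use the construction with $\theta^\iota=\theta(\Gamma^\iota)$, and put $v_{n,i}=x_n$. If the states up to $n$ form a $K$-orbit, then (11) places $\widehat\Gamma(x_n)$ in that neighborhood, provided that $J$ is large. So the next state extends the orbit, and (3) is an infinite $K$-orbit.

Since $\theta$ is bounded and is Lipschitz near $\Gamma^\iota$, we have $\theta(\Gamma)-\theta^\iota=O(\|\Gamma-\Gamma^\iota\|)$ on the whole neighborhood. By (11),
$$a_n-h_n\theta^{\iota(k)}=O\big(\sigma(\tau_n)+R_{j(k)}^{-1/4}\big)\qquad(\tau_n\in I_k).$$
When $\tau_n,\tau_{n+1}\in I_k$, we have $\sigma(\tau_{n+1})=O(\sigma(\tau_n))$. Thus (13) holds with $C_0$ independent of $J$. Lemmas 4 and 6 finish the proof. □

**Corollary 1.** *Let $m\ge2$, and let $a:\mathcal G\to[0,\infty)^m$ be Lipschitz with $0<h<2$. The following are equivalent.*

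(a) *The proportions $\theta$ are constant on $\mathcal G$.*

(b) *The iteration (3) converges strongly in every Hilbert space, for all firmly nonexpansive linear $A_1,\dots,A_m$ and all $x_0$.*

(c) *The iteration (3) converges strongly in $\ell^2$, for all compact firmly nonexpansive linear $A_1,\dots,A_m$ and all $x_0$.*

*Proof.* Since $\mathcal G$ is compact, $h$ takes values in a compact subinterval of $(0,2)$, and $\theta$ is Lipschitz. So (c) implies (a) by Theorem 2. Clearly (b) implies (c).

Under (a), the operator $A=\sum_i\theta_iA_i$ is firmly nonexpansive, and $x_{n+1}=x_n-h_nAx_n$. Therefore,
$$\|x_{n+1}\|^2\le\|x_n\|^2-h_n(2-h_n)\|Ax_n\|^2,$$
so $\sum\|Ax_n\|^2<\infty$. Lemma 3 gives (b), which in this case is also contained in [13]. □

## 4. Examples

We apply Theorem 2 to three rules. The time scales $R_j=\exp(j^5)$ are beyond simulation, so no numerical experiments are reported.

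**Example 1 (greedy selection).** Let $x_{n+1}=(I-A_i)x_n$, where $i$ is the least index that maximizes $\|A_ix_n\|$. Here $h=1$. The rule is constant near each of
$$\Gamma^0=\operatorname{diag}(1,0,\dots,0),\qquad \Gamma^1=\operatorname{diag}(0,1,0,\dots,0),$$
with different values. So Theorem 2 applies. In particular, the strong convergence of remotest projections [14, 15] does not extend from orthogonal projections to linear firmly nonexpansive operators, even for $m=2$.

**Example 2 (almost uniform weights).** For $0<\delta<1$, let
$$a_i(\Gamma)=\frac{1-\delta}m+\delta\,\Gamma_{ii}.$$
Uniform weights always give strong convergence, but by Corollary 1 this perturbation fails for every $\delta$, however small. Pierra's extrapolation [20] multiplies $a$ by $\sum_ia_i\Gamma_{ii}/\langle\Gamma a,a\rangle$. This leaves $\theta$ unchanged and keeps $h$ bounded above and away from zero near the diagonal matrices. By Theorem 2, the extrapolated method fails too.

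**Example 3 (projection onto two cuts).** Let $m=2$, and let $x_{n+1}$ be the projection of $x_n$ onto
$$\bigcap_{i=1,2}\{z:\langle A_ix_n,\,z-x_n+A_ix_n\rangle\le0\}.$$
This is (3) with $\Gamma a=(\Gamma_{11},\Gamma_{22})^{\mathsf T}$ whenever that system has a positive solution. On the segment
$$\Gamma=\frac13\begin{pmatrix}2&s\\s&1\end{pmatrix},\quad 0\le s\le\tfrac12,\qquad\text{we have}\qquad a=\frac{(2-s,\;2-2s)}{2-s^2}.$$
The rule is smooth and positive near this segment. Its proportions at the endpoints are $(\frac12,\frac12)$ and $(\frac35,\frac25)$. So Theorem 2 applies again.

## 5. Conclusion

The algorithms of [6] need not converge strongly, even for compact, strictly monotone linear data with no constraint and a unique solution. In our example, removing either level restores strong convergence. Among Lipschitz rules of the form (3) with nonnegative coefficients and total step in $(0,2)$, strong convergence on all linear firmly nonexpansive problems holds exactly for constant proportions. Our operators depend on the stepsizes or on the rule, and they are not self-adjoint. We do not know whether Corollary 1 remains true for merely continuous rules.
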